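\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A short proof of the perturbation bound for the extended vertical linear complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the perturbation theorem of Wu, Li and Wang for the extended vertical linear complementarity problem (EVLCP) with the row $\mathcal{W}$-property. The bound comes from one inequality used twice. Unique solvability, which the earlier proof quotes from the literature, comes from the pigeonhole principle. The hypotheses and constants are unchanged, and the norm is arbitrary.
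\end{abstract}

\section{Introduction}

Given $\mathbf{M}=(M_0,\ldots,M_k)$ with $M_i\in\mathbb{R}^{n\times n}$ and $\mathbf{q}=(q_0,\ldots,q_k)$ with $q_i\in\mathbb{R}^n$, the extended vertical linear complementarity problem EVLCP $(\mathbf{M},\mathbf{q})$ asks for a vector $x\in\mathbb{R}^n$ satisfying
\begin{equation}\label{evlcp}
\min\{M_0x+q_0,\;M_1x+q_1,\;\ldots,\;M_kx+q_k\}=0,
\end{equation}
the minimum being taken componentwise. The choice $M_0=I$, $q_0=0$ gives the vertical problem (VLCP) of Cottle and Dantzig \cite{CD}. If moreover $k=1$, it gives the linear complementarity problem LCP $(M_1,q_1)$.

Perturbation analysis asks how far the solution of \eqref{evlcp} can move when the data change. For the LCP with a $P$-matrix, that is, a matrix with positive principal minors, the solution is locally Lipschitz in the data \cite[Lemma 7.3.10]{CPS}. Chen and Xiang gave explicit constants in terms of
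\[
\beta_p(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}D\|_p,\qquad D=\operatorname{diag}(d).
\]
We recall their result for comparison only.

\begin{lemma}[{\cite[Theorem 2.8]{CX}}]\label{lem:cx}
Let $M$ be a $P$-matrix, and suppose that $\beta_p(M)\|A-M\|_p$ and $\beta_p(M)\|B-M\|_p$ are at most $\eta<1$. Then the solutions $x$ of LCP $(A,a)$ and $y$ of LCP $(B,b)$ satisfy
\[
\|x-y\|_p\le\frac{\beta_p(M)^2}{(1-\eta)^2}\|(-b)_+\|_p\|A-B\|_p+\frac{\beta_p(M)}{1-\eta}\|a-b\|_p .
\]
\end{lemma}

For the EVLCP, error bounds were found by Zhang, Chen and Xiu \cite{ZCX} and by Wu and Wang \cite{WW}. Wu, Li and Wang then extended Lemma \ref{lem:cx} to \eqref{evlcp}. Their main result \cite[Theorem 3.2]{WLW} is Theorem \ref{thm:main} below. Their proof, the only earlier one we know, quotes three results: the mean value theorem for generalized gradients \cite{Cl}, a characterization of the row $\mathcal{W}$-property from \cite{SG}, and the unique solvability theorem from the degree-theoretic study of Gowda and Sznajder \cite[Theorem 17]{GS}. It then derives an identity for the difference of two solutions, a bound on the inverses of the perturbed matrices, and a formula for the solution.

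This paper proves the same theorem without quoting any of these results. There are two simplifications.
\begin{itemize}
\item One inequality (Lemma \ref{lem:key}) gives the row $\mathcal{W}$-property of the perturbed data, the size of a solution, and the distance between two solutions. No inverse of a perturbed matrix has to be estimated.
\item Existence follows from the argument for uniqueness, because an injective map of a finite set into itself is onto (Lemma \ref{lem:exist}). No topology, pivoting, induction or nondegeneracy assumption is needed.
\end{itemize}

Both steps use known ideas. Averaging the $M_i$ with diagonal weights is the technique of \cite{CX,ZCX,WW,WLW}, and absorbing a small term into the left-hand side is standard for linear systems. The finite map is a form of the \emph{refined index} of G\"artner, Morris and R\"ust \cite{GMR}. They proved it bijective for unique sink orientations of grids, which include the orientations arising from $P$-matrix VLCPs. For cubes, the connection with the LCP is due to Stickney and Watson \cite{SW}, and the passage from injectivity to a sink is found in Szab\'o and Welzl \cite{SzW}. A count of the same kind appears in the work of Steiger and Zhao \cite{SZ} on ham-sandwich cuts. Here injectivity is read off directly from the row $\mathcal{W}$-property, so no theory of orientations is required.

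Section 2 proves unique solvability, and Section 3 proves the main theorem. Section 4 deduces the relative bound of \cite{WLW}. Section 5 contains two examples, and Section 6 concludes.

\medskip
We close this section with notation. Put $N=\{1,\ldots,n\}$, $K=\{0,\ldots,k\}$ and $v_+=\max\{v,0\}$. Unless stated otherwise, $i$ ranges over $K$, and $\|\cdot\|$ is any norm on $\mathbb{R}^n$ or the matrix norm it induces. Let $\mathcal{D}$ be the set of tuples $\mathbf{D}=(D_0,\ldots,D_k)$ of nonnegative diagonal matrices with $\sum_iD_i=I$, and write
\[
S_{\mathbf{M}}(\mathbf{D})=\sum_iD_iM_i .
\]
The $s$-th \emph{row} of a block vector $\mathbf{v}=(v_i)=(v_0,\ldots,v_k)$ is the list of numbers $(v_0)_s,\ldots,(v_k)_s$. To \emph{sort} a row is to put it in nondecreasing order, with the positions numbered $0,\ldots,k$. We call $\mathbf{v}$ \emph{balanced} if
\[
\min_iv_i\le0\le\max_iv_i .
\]
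In these terms, $\mathbf{M}$ has the \emph{row $\mathcal{W}$-property} if $(M_iz)$ is balanced only for $z=0$.

\section{Some lemmas}

We begin with two observations on balanced vectors.

\begin{lemma}\label{lem:bal}
Let $\mathbf{v}$ and $\mathbf{w}$ be block vectors.
\begin{description}
\item[$(a)$] $\mathbf{v}$ is balanced if and only if $\sum_iD_iv_i=0$ for some $\mathbf{D}\in\mathcal{D}$. Hence every $S_{\mathbf{M}}(\mathbf{D})$ is nonsingular if $\mathbf{M}$ has the row $\mathcal{W}$-property.
\item[$(b)$] If, for each $s\in N$, the sorted $s$-th rows of $\mathbf{v}$ and $\mathbf{w}$ have a zero in the same position, then $\mathbf{v}-\mathbf{w}$ is balanced. This applies in particular when $\min_iv_i=\min_iw_i=0$.
\end{description}
\end{lemma}

\begin{proof}
$(a)$ Zero lies between the least and the greatest entry of a row exactly when it is a convex combination of the entries. For the second claim, take $v_i=M_iz$ with $S_{\mathbf{M}}(\mathbf{D})z=0$.

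$(b)$ If every entry of a row strictly increases, then so does every entry of the sorted row. Hence no row of $\mathbf{v}-\mathbf{w}$ is entirely positive or entirely negative.
\end{proof}

The next statement is due to Gowda and Sznajder \cite{GS}. We prove it by counting.

\begin{lemma}\label{lem:exist}
If $\mathbf{A}$ has the row $\mathcal{W}$-property, then EVLCP $(\mathbf{A},\mathbf{q})$ has exactly one solution for every $\mathbf{q}$.
\end{lemma}

\begin{proof}
Put $r_i(x)=A_ix+q_i$ and $\mathbf{r}(x)=(r_i(x))$. Since $\mathbf{r}(x)-\mathbf{r}(y)=(A_i(x-y))$, Lemma \ref{lem:bal}$(b)$ and the row $\mathcal{W}$-property give:
\begin{itemize}
\item[$(*)$] if, for each $s\in N$, the sorted $s$-th rows of $\mathbf{r}(x)$ and $\mathbf{r}(y)$ have a zero in the same position, then $x=y$.
\end{itemize}
A solution has a zero in position $0$ of every sorted row, so there is at most one.

For $\sigma\in K^n$, let $x^\sigma$ solve the linear system
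\[
(r_{\sigma_s}(x))_s=0,\qquad s\in N.
\]
Its matrix is $S_{\mathbf{A}}(\mathbf{D})$ for a $\mathbf{D}\in\mathcal{D}$ with entries $0$ and $1$, and so is nonsingular. For each $s$, list the indices $i\in K$ by increasing value of $(r_i(x^\sigma))_s$, with the smaller index first in case of a tie. Let $\varphi(\sigma)_s\in K$ be the position of $\sigma_s$ in this list. Thus the sorted $s$-th row of $\mathbf{r}(x^\sigma)$ has a zero in position $\varphi(\sigma)_s$.

Suppose that $\varphi(\sigma)=\varphi(\nu)$. Then $x^\sigma=x^\nu$ by $(*)$. So, for each $s$, the indices $\sigma_s$ and $\nu_s$ occupy the same position in the same list, and $\sigma=\nu$. The map $\varphi:K^n\to K^n$ is therefore injective, and hence onto. If $\varphi(\sigma)=(0,\ldots,0)$, then $\min_ir_i(x^\sigma)=0$.
\end{proof}

\section{Perturbation bounds}

From now on $\mathbf{M}$ has the row $\mathcal{W}$-property and $0\le\eta<1$. As in \cite{WLW}, put
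\[
\alpha_i=\max_{\mathbf{D}\in\mathcal{D}}\|S_{\mathbf{M}}(\mathbf{D})^{-1}D_i\|,\qquad
\tau_i=\frac{\alpha_i}{1-\eta},
\]
and
\[
\mathfrak{M}_\eta=\Big\{\mathbf{A}=(A_0,\ldots,A_k)\;\Big|\;\sum_i\alpha_i\|A_i-M_i\|\le\eta\Big\}.
\]
The maxima exist by Lemma \ref{lem:bal}$(a)$ and the compactness of $\mathcal{D}$.

\subsection{The bound for EVLCP}

All the estimates below come from the following inequality.

\begin{lemma}\label{lem:key}
Let $\mathbf{A}\in\mathfrak{M}_\eta$ and $z,u_0,\ldots,u_k\in\mathbb{R}^n$. If $(A_iz+u_i)$ is balanced, then
\[
\|z\|\le\sum_i\tau_i\|u_i\|.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:bal}$(a)$, there is $\mathbf{D}\in\mathcal{D}$ with $\sum_iD_i(A_iz+u_i)=0$. Writing $A_i=M_i+(A_i-M_i)$, we obtain
\[
z=-\sum_iS_{\mathbf{M}}(\mathbf{D})^{-1}D_i\big[(A_i-M_i)z+u_i\big].
\]
Hence $\|z\|\le\eta\|z\|+\sum_i\alpha_i\|u_i\|$, which is the claim.
\end{proof}

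\begin{theorem}[{\cite[Theorem 3.2]{WLW}}]\label{thm:main}
Let $\mathbf{A},\mathbf{B}\in\mathfrak{M}_\eta$, and let $\mathbf{q},\mathbf{p}$ be any block vectors. Then EVLCP $(\mathbf{A},\mathbf{q})$ has a unique solution $x^*$, EVLCP $(\mathbf{B},\mathbf{p})$ has a unique solution $y^*$, and
\begin{equation}\label{main}
\|x^*-y^*\|\le\Big(\sum_{i=0}^k\tau_i\|A_i-B_i\|\Big)\Big(\sum_{i=0}^k\tau_i\|p_i\|\Big)+\sum_{i=0}^k\tau_i\|q_i-p_i\|.
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lem:key} with all $u_i=0$ says that $\mathbf{A}$ and $\mathbf{B}$ have the row $\mathcal{W}$-property. So $x^*$ and $y^*$ exist and are unique by Lemma \ref{lem:exist}.

By Lemma \ref{lem:bal}$(b)$, the block vector with blocks
\[
(A_ix^*+q_i)-(B_iy^*+p_i)=A_i(x^*-y^*)+\big[(A_i-B_i)y^*+q_i-p_i\big]
\]
is balanced. Lemma \ref{lem:key} gives
\begin{equation}\label{diff}
\|x^*-y^*\|\le\sum_i\tau_i\big(\|A_i-B_i\|\,\|y^*\|+\|q_i-p_i\|\big).
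\end{equation}
The block vector $(B_iy^*+p_i)$ is also balanced, since its minimum is $0$. So Lemma \ref{lem:key} gives $\|y^*\|\le\sum_i\tau_i\|p_i\|$, and \eqref{main} follows from \eqref{diff}.
\end{proof}

\begin{remark}\label{rem:q}
The case $\mathbf{A}=\mathbf{B}=\mathbf{M}$, $\eta=0$ reads $\|x^*-y^*\|\le\sum_i\alpha_i\|q_i-p_i\|$. This is \cite[Theorem 3.1]{WLW}.
\end{remark}

\subsection{The bound for VLCP}

For the vertical problem, only the negative parts of the $p_i$ are needed to bound $y^*$.

\begin{cor}[{\cite[Theorem 3.3(ii)]{WLW}}]\label{cor:vlcp}
In Theorem \ref{thm:main}, suppose that $M_0=A_0=B_0=I$ and $q_0=p_0=0$. Then
\[
\|x^*-y^*\|\le\Big(\sum_{i=1}^k\tau_i\|A_i-B_i\|\Big)\Big(\sum_{i=1}^k\tau_i\|(-p_i)_+\|\Big)+\sum_{i=1}^k\tau_i\|q_i-p_i\|.
\]
\end{cor}

\begin{proof}
Since $p_0=0$, we have $\min_i(p_i)_+=0$. By Lemma \ref{lem:bal}$(b)$, the block vector $(B_iy^*+p_i-(p_i)_+)=(B_iy^*-(-p_i)_+)$ is balanced. Lemma \ref{lem:key} gives $\|y^*\|\le\sum_i\tau_i\|(-p_i)_+\|$. Insert this in \eqref{diff}, and note that all terms with $i=0$ vanish.
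\end{proof}

\begin{remark}
The pair $(I,M)$ has the row $\mathcal{W}$-property exactly when $M$ is a $P$-matrix \cite{SG}, and then $\alpha_1=\beta_p(M)$ in the $p$-norm. So Lemma \ref{lem:cx} is the case $k=1$ of Corollary \ref{cor:vlcp}.
\end{remark}

\section{Relative perturbation bounds}

Inequality \eqref{diff} also yields the relative bound, by the same final step as in \cite{WLW}. In this section $\|\cdot\|$ is a $p$-norm.

\begin{cor}[{\cite[Theorem 4.1]{WLW}}]
Let $\epsilon_i\ge0$ satisfy $\eta:=\sum_i\epsilon_i\alpha_i\|M_i\|<1$, and suppose that
\[
\|\Delta M_i\|\le\epsilon_i\|M_i\|,\qquad\|\Delta q_i\|\le\epsilon_i\|(-q_i)_+\|.
\]
Then $\mathbf{M}+\Delta\mathbf{M}$ has the row $\mathcal{W}$-property, and the solutions $x$ of EVLCP $(\mathbf{M},\mathbf{q})$ and $y$ of EVLCP $(\mathbf{M}+\Delta\mathbf{M},\mathbf{q}+\Delta\mathbf{q})$ satisfy
\[
\|x-y\|\le\frac{2\eta}{1-\eta}\|x\|.
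\]
\end{cor}

\begin{proof}
The first claim follows from Lemma \ref{lem:key}, since $\mathbf{M}+\Delta\mathbf{M}\in\mathfrak{M}_\eta$. As $M_ix+q_i\ge0$, we have $0\le(-q_i)_+\le|M_ix|$ componentwise, and so $\|\Delta q_i\|\le\epsilon_i\|M_i\|\|x\|$. Now \eqref{diff} with $\mathbf{A}=\mathbf{M}+\Delta\mathbf{M}$ and $\mathbf{B}=\mathbf{M}$ gives
\[
\|y-x\|\le\sum_i\tau_i\big(\|\Delta M_i\|\|x\|+\|\Delta q_i\|\big)\le\frac{2\eta}{1-\eta}\|x\|.\qedhere
\]
\end{proof}

\section{Numerical examples}

The two examples below can be checked by hand. The proofs do not depend on them.

\begin{example}
To illustrate the count in Lemma \ref{lem:exist}, take the data of \cite[Example 5.1]{WLW}:
\[
A_0=\begin{bmatrix}3&-2\\-4&5\end{bmatrix},\qquad
A_1=\begin{bmatrix}4&-4\\-1&2\end{bmatrix},\qquad
q_0=q_1=(-1,-1)^T.
\]
The four linear systems give the following values.
\[
\begin{array}{ccccc}
\hline
\sigma&x^\sigma&r_0(x^\sigma)&r_1(x^\sigma)&\varphi(\sigma)\\
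\hline
(0,0)&(1,1)&(0,0)&(-1,0)&(1,0)\\
(0,1)&(1,1)&(0,0)&(-1,0)&(1,1)\\
(1,0)&(9/4,2)&(7/4,0)&(0,3/4)&(0,0)\\
(1,1)&(3/2,5/4)&(1,-3/4)&(0,0)&(0,1)\\
\hline
\end{array}
\]
The first two systems have the same solution, and the rule for ties separates their images under $\varphi$. The third has $\varphi(\sigma)=(0,0)$, so $(9/4,2)^T$ solves the EVLCP.
\end{example}

\begin{example}
Neither term of \eqref{main} can be multiplied by a constant less than $1$. Take $n=k=1$, $\mathbf{M}=(1,1)$ and $0<\eta<1$, so that $\tau_0=\tau_1=1/(1-\eta)$. For $\mathbf{A}=(1-\eta,1)$ and $\mathbf{q}=(-1,0)$ we have $x^*=1/(1-\eta)$.

If $\mathbf{B}=\mathbf{A}$ and $\mathbf{p}=(0,0)$, then $y^*=0$, the first term vanishes, and \eqref{main} is an equality. If $\mathbf{B}=(b,1)$ with $1-\eta<b\le1$ and $\mathbf{p}=\mathbf{q}$, then $y^*=1/b$ and the second term vanishes. The ratio of the left side of \eqref{main} to the right side is then $(1-\eta)/b$, which tends to $1$ as $b$ decreases to $1-\eta$.
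\end{example}

\section{Conclusion}

The perturbation theorem of \cite{WLW}, including its assertion of unique solvability, follows from one inequality for balanced vectors and a count of $(k+1)^n$ linear systems. The same inequality gives the VLCP bound and the relative bound. Since the constants $\alpha_i$ are unchanged, the computable estimates of them obtained in \cite{WLW} for special block matrices still apply.

\end{document}
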